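\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\coNP}{\textbf{coNP}}
\newcommand{\PTIME}{\textbf{P}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\stopst}{\mathit{stop}}
\newcommand{\CN}{\mathit{LimInf}({=}{-}\infty)}
\newcommand{\eps}{\varepsilon}

\title{One-Counter Stochastic Games With and Without Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\'azdil, Bro\v{z}ek and Etessami proved that deciding whether a one-counter
simple stochastic game (OC-SSG) has termination value $1$ is in
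$\NP\cap\coNP$, and in $\PTIME$ when there is only one player. We settle this
problem for a larger class of games, in which a process may \emph{branch} into
two processes, each with its own copy of the counter, and every process has to
terminate. The class contains both OC-SSGs and stochastic context-free games.
For counter updates in $\{-1,0,1\}$, we show that the problem is
$\NP$-complete. It is $\NP$-hard already when the only player maximizes the
probability of termination, and it is in $\PTIME$ when the only player
minimizes it. For games without branching, even with updates written in binary,
we give a polynomial-time Turing reduction to Condon's problem for finite-state
games. Combined with a recent polynomial-time algorithm for finite-state games,
this improves the $\NP\cap\coNP$ bound for OC-SSGs to $\PTIME$.
\end{abstract}

\section{Introduction}

Whether a recursive stochastic game terminates with probability one is
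undecidable in general~\cite{EY15}. Two restrictions are known to make the
question tractable, for quite different reasons. In \emph{stochastic
context-free games}, also called 1-exit recursive games, a procedure returns no
information to its caller. Their analysis rests on branching
processes~\cite{EY15}. In \textbf{one-counter simple stochastic games
(OC-SSGs)} the stack is a counter, and the analysis rests on random
walks~\cite{BBEKW10,BBE10}. In both models player \emph{Max} tries to make the
play terminate and player \emph{Min} tries to prevent it. The
\emph{qualitative termination problem} asks whether the value of the game is
$1$.

The main theorem of Br\'azdil, Bro\v{z}ek and Etessami~\cite[Theorem~1]{BBE10}
puts this problem for OC-SSGs in $\NP\cap\coNP$. It also gives a
polynomial-time algorithm for \emph{maximizing} games, where only Max has
choices, and for \emph{minimizing} games, where only Min has. The same bounds
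hold for context-free games~\cite{EY15}, although neither class contains the
other.

In this paper we study a common generalization, \textbf{branching one-counter
simple stochastic games (BOC-SSGs)}. A process consists of a control state and
a counter value. At most states one transition is selected, by Max, by Min or
at random. At a \emph{branching} state the process splits in two, and each
child continues with its own copy of the counter. A process disappears when its
counter reaches $0$, and the play terminates when no process is left. One may
think of a recursive program with one integer argument, passed by value, and no
return value. Games without branching states are the OC-SSGs. Context-free
games are obtained by treating a call as a branching, and letting the exit run
the counter down while all other transitions leave it unchanged.

A strategy is \emph{counterless} if it always takes the same transition at a
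given control state. Our first result is the following.

\begin{theorem}[Qualitative termination with branching]\label{thm:main}
Given a BOC-SSG with updates in $\{-1,0,1\}$, an initial state, and an initial
counter value in binary, deciding whether the termination value is $1$ is
$\NP$-complete. The problem is $\NP$-hard already for maximizing games, and it
is in $\PTIME$ for minimizing games. Moreover, Max has a single counterless
strategy that terminates almost surely from every configuration of value~$1$.
\end{theorem}

So two of the four bounds in~\cite[Theorem~1]{BBE10} extend to the larger
class: membership in $\NP$, and polynomial time for minimizing games. The
other two do not, unless $\NP=\coNP$ or $\PTIME=\NP$, respectively.

The proof in~\cite{BBE10} uses counterless strategies for Min at large counter
values. With branching these no longer suffice. Suppose that Min can either
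split a process into two, decrementing both counters, or increment its counter
at a risk $1/4$ of losing the process. Either action, used alone, leads to
termination almost surely. If she alternates them, a process is replaced by
$3/2$ processes on average at the same counter value, and the population
survives with positive probability. We therefore characterize termination by
weight functions that are exponential in the counter and that work against all
choices of Min at once.

It is shown in~\cite{BBE10} that qualitative termination of OC-SSGs is at least
as hard as Condon's problem~\cite{C92}, which asks whether a finite-state
simple stochastic game has reachability value at least $1/2$. A converse
reduction is left open there. Our second result supplies one.

\begin{theorem}[Qualitative termination without branching]\label{thm:plain}
For OC-SSGs, even with arbitrary integer updates written in binary, computing
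for every state the set of counter values with termination value $1$ is
polynomial-time Turing reducible to Condon's problem. Consequently, by the
algorithm of~\cite{ACIT26} for finite-state games, qualitative termination of
these games is in $\PTIME$.
\end{theorem}

The preprint~\cite{ACIT26} is used only for the last sentence of
Theorem~\ref{thm:plain}. It does not apply to OC-SSGs directly, because an
average counter change of zero is consistent with both answers: a fair random
walk terminates and a constant counter does not. Our reduction separates the
two cases by letting Max overrule each random choice with a very small
probability.

\paragraph{Related work.}
Besides~\cite{BBE10}, the closest work is that of Etessami and
Yannakakis~\cite{EY15}. Without a counter, our spectral condition is
essentially theirs. Without players, a BOC-SSG is a multi-type branching random
walk with an absorbing barrier. The extinction criterion for a single type is
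due to Biggins, Lubachevsky, Shwartz and Weiss~\cite{BLSW91}. Exponential
weights and superharmonic functions are standard tools in that area (see
also~\cite{GM06}). Termination values of OC-SSGs can be
approximated~\cite{BBEK13}. Qualitative problems with binary updates were
studied for one player in~\cite{BBDGS18}, and almost-sure energy-parity games
were placed in $\NP\cap\coNP$ in~\cite{MSTW21}.

We borrow several further ideas. Lemma~\ref{lem:counterless} follows the known
method of splitting the transitions of one state~\cite{GZ05,CRR14}, which we
carry out with products of value functions. Lemma~\ref{lem:small} extends a
lemma of~\cite{BBEKW10,BBE10} to branching games. The hardness proof uses the
expansion of $t^2$ by tent maps, familiar from~\cite{Y17}, and is close in
spirit to the hardness of quadratic programming with one negative
eigenvalue~\cite{PV91}. The energy game in Section~\ref{sec:plain} combines a
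gadget for random states in the style of~\cite{CJH03} with small penalties on
transitions as in~\cite{CD12}.

\paragraph{Open problems.}
We do not determine the complexity when branching and binary updates are both
present. We also leave open whether termination values of BOC-SSGs can be
approximated.

\paragraph{Outline of paper.}
Section~\ref{sec:defs} contains the definitions and the known results that we
use. Section~\ref{sec:large} characterizes the minimizing games that terminate
from all counter values. Theorem~\ref{thm:main} is proved in
Section~\ref{sec:term}, and Theorem~\ref{thm:plain} in
Section~\ref{sec:plain}.

\section{Preliminaries}\label{sec:defs}

\begin{definition}
A \textbf{BOC-SSG} $\G$ has a finite set $V$ of \emph{states}, partitioned into
Max, Min, random and branching states, and a finite set of \emph{transitions}
$e=(v,w,u)$, with source $v$, \emph{update} $w$ and target $u$. Parallel
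transitions are allowed. Every state has an outgoing transition, and a
branching state has exactly two. The transitions leaving a random state have
positive rational probabilities $\Prob(e)$ that sum to $1$. An \textbf{OC-SSG}
is a BOC-SSG without branching states.
\end{definition}

Updates lie in $\{-1,0,1\}$ unless we say otherwise. We put $n=|V|$, and we let
$p_0$ be the least transition probability ($1$ if there is none). The
\emph{effect} of a path is the sum of its updates. The owner of a state with a
single transition is irrelevant. In particular, fixing a counterless strategy
$\sigma$ of Max gives a minimizing game $\G^\sigma$.

The game is played on a queue of \emph{processes}, each of which has a
\emph{configuration} $(v,j)$ with $j\ge1$. In each step the first process is
removed. If $v$ is branching, both its transitions are taken. Otherwise one is
selected by the owner of $v$, or by $\Prob$. Each transition $(v,w,u)$ that is
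taken appends a child $(u,j+w)$, provided that $j+w\ge1$. Strategies may be
randomized and may depend on the whole history. The play \emph{terminates} if
the queue becomes empty, that is, if the family tree is finite. Max maximizes
the probability of termination, and Min minimizes it.

It is convenient to work with the probability of survival. For
$f:V\times\mathbb Z\to[0,1]$, let $\Phi f(v,j)=0$ if $j\le0$. For $j\ge1$,
write $f_e=f(u,j+w)$ for the transitions $e=(v,w,u)$ leaving $v$, and let
\[
\Phi f(v,j)=
\begin{cases}
\min_e f_e & v\text{ a Max state},\\
\max_e f_e & v\text{ a Min state},\\
\sum_e \Prob(e)f_e & v\text{ random},\\
f_e+f_{e'}-f_ef_{e'} & v\text{ branching, with transitions }e,e'.
\end{cases}
\]
Each expression is nondecreasing in its arguments, and
\begin{equation}\label{eq:scale}
\Phi(\delta f)\ge\delta\,\Phi f\qquad\text{for all }\delta\in[0,1].
\end{equation}
We call $f$ a \emph{subsolution} if $f\le\Phi f$. The next lemma is standard
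(cf.~\cite{EY15}) and holds for arbitrary integer updates.

\begin{lemma}\label{lem:gfp}
There is a greatest subsolution $s$. It satisfies $s=\Phi s$ and is
nondecreasing in $j$. The termination value from a single process $(v,j)$ is
$1-s(v,j)$. Min has an optimal pure strategy that depends only on the
configuration of the current process.
\end{lemma}

\begin{proof}
Let $f_0$ be the indicator of $j\ge1$, and let $f_{k+1}=\Phi f_k$. These
functions are nondecreasing in $j$ and dominate every subsolution. They
decrease to a limit $s$, which is a fixed point by continuity.

Let Min always take a transition that maximizes $s$. Then the product of $1-s$
over the queue is a nonnegative supermartingale, and it equals $1$ on
termination. So termination has probability at most $1-s(v,j)$.

Conversely, fix $k$ and give a process of generation $i\le k$ the factor
$1-f_{k-i}$. In generation $i<k$, let Max minimize $f_{k-i-1}$. The product of
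the factors is a submartingale up to the bounded time at which the queue is
empty (product $1$) or generation $k$ appears (product $0$). So termination has
probability at least $1-f_k(v,j)$.
\end{proof}

The \emph{threshold} of a state is $c(v)=\min\{j\mid s(v,j)>0\}$, with
$\min\emptyset=\infty$. Thus $(v,j)$ has value $1$ iff $j<c(v)$. We put
\[
Z=\{v\mid c(v)=\infty\},\qquad \Pos=V\setminus Z .
\]
Since $s=\Phi s$, a Max state is in $\Pos$ iff all its transitions lead to
$\Pos$, and any other state is in $\Pos$ iff one of its transitions does.

For an OC-SSG, $\CN$ denotes the objective, for Max, that the partial sums of
the updates along the infinite run have lower limit $-\infty$.

\begin{fact}[See~\cite{BBE10}]\label{fact:bbe}
For OC-SSGs the following hold.
\begin{enumerate}
\item[(a)] Qualitative termination of minimizing games is in $\PTIME$.
\item[(b)] Both players have counterless strategies that are optimal for $\CN$
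in all states. A state is in $Z$ iff its value for $\CN$ is $1$.
\end{enumerate}
\end{fact}

Part (b) extends to arbitrary integer updates by subdividing transitions. The
remaining two facts are needed only in Section~\ref{sec:plain}.

\begin{fact}\label{fact:mp}
Consider finite turn-based stochastic games with the expected mean payoff
objective, with rewards and probabilities in binary.
\begin{enumerate}
\item[(a)] Both players have pure memoryless strategies that are optimal in all
states~\cite{LL69}. Hence the values are rationals of polynomial bit length.
\item[(b)] Computing the values is polynomial-time Turing equivalent to
Condon's problem~\cite{AM09}.
\item[(c)] The values can be approximated within $2^{-a}$ in time polynomial in
$a$ and the size of the game~\cite[Theorem~1.1(2)]{ACIT26}. By~(a), they can
therefore be computed exactly in polynomial time.
\end{enumerate}
\end{fact}

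The theorem cited in (c) also covers concurrent games. Its authors credit the
turn-based case to an earlier preprint of OpenAI.

\begin{fact}[See~\cite{BFLMS08}]\label{fact:energy}
In a non-stochastic two-player game with $k$ states and integer weights of
absolute value at most $W$, the least initial energy with which a given player
can keep the energy positive forever is either infinite or at most $kW+1$.
Testing a given initial energy reduces in polynomial time to solving a mean
payoff game, with all numbers in binary.
\end{fact}

\section{Large counter values}\label{sec:large}

All games in this section are minimizing. The goal is to compute $Z$ in
polynomial time. As $Z$ is closed under transitions, $v\in Z$ iff $s$ vanishes
identically on the part of the game reachable from $v$. So it is enough to
decide whether $s\equiv0$.

We first group the transitions into \emph{blocks}. Let $C$ be a strongly
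connected component of the transition graph. If $C$ has a cycle of positive
effect, then the transitions inside $C$ form one block, called \emph{rising}.
Otherwise let $h(v)$ be the greatest effect of a path in $C$ starting at $v$.
Then $w+h(u)\le h(v)$ for all transitions $(v,w,u)$ inside $C$. Keep those for
which equality holds. In the resulting graph, the transitions inside each
strongly connected component, if there are any, form a \emph{flat} block.

Inside a component of the second kind, the integer $j+h(v)$ never increases
along a path. Hence
\begin{equation}\label{eq:block}
\text{an infinite path on which the counter stays positive eventually stays in
one block.}
\end{equation}

Fix a block $B$, with set of states $V(B)$. We linearize $\Phi$ on $B$. For
$y:V(B)\times\mathbb Z\to[0,\infty)$, let
\[
Ly(v,j)=
\begin{cases}
\max_e y(u,j+w) & v\text{ a Min state},\\
\sum_e \Prob(e)\,y(u,j+w) & v\text{ random},\\
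\sum_e y(u,j+w) & v\text{ branching},
\end{cases}
\]
where $e=(v,w,u)$ ranges over the transitions \emph{of $B$} leaving $v$. For
$z\ge1$ and a vector $x$ indexed by $V(B)$, define $L_zx(v)$ by the same
formula with $z^wx(u)$ in place of $y(u,j+w)$.

Selecting one transition of $B$ at each Min state of $B$ turns $L_z$ into a
nonnegative matrix $M_\pi(z)$, where $\pi$ is the selection. Let $\rho_B(z)$ be
the largest spectral radius of these matrices. It is continuous in $z$, and it
is positive because $B$ contains a cycle.

We use a simple alternative from Perron--Frobenius theory.

\begin{lemma}\label{lem:alt}
Let $T$ be a continuous, monotone, positively homogeneous self-map of
$[0,\infty)^k$, and let $\lambda>0$. Put $y_0=0$ and
$y_{i+1}=\mathbf 1+Ty_i/\lambda$. Then either the $y_i$ converge to some
$y\ge\mathbf 1$ with $Ty\le\lambda y$, or the vectors $y_i/\|y_i\|_\infty$
accumulate at some $x\neq0$ with $Tx\ge\lambda x$.
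\end{lemma}

\begin{proof}
The sequence is nondecreasing. If it is bounded, take its limit. Otherwise
divide $y_i\le\mathbf 1+Ty_i/\lambda$ by $\|y_i\|_\infty$ and pass to a
convergent subsequence.
\end{proof}

\begin{lemma}\label{lem:rho}
For $z\ge1$ and $\lambda>0$, we have $\rho_B(z)\le\lambda$ iff
$L_zx\le\lambda x$ for some strictly positive $x$.
\end{lemma}

\begin{proof}
Such an $x$ satisfies $M_\pi(z)x\le\lambda x$ for all $\pi$, which bounds every
spectral radius by $\lambda$. Conversely, let
$\rho_B(z)\le\lambda<\lambda'\le\lambda+1$. A nonzero $x\ge0$ with
$L_zx\ge\lambda'x$ would satisfy $M_\pi(z)x\ge\lambda'x$ for a maximizing
selection $\pi$, which is impossible. So Lemma~\ref{lem:alt} gives a positive
$x$ with $L_zx\le\lambda'x$. Scale it to have largest entry $1$. Each
transition $(v,w,u)$ of $B$ gives $x(v)\ge p_0x(u)/(z(\lambda+1))$. As $B$ is
strongly connected, the entries of $x$ have a positive lower bound independent
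of $\lambda'$. Now take an accumulation point as $\lambda'\downarrow\lambda$.
\end{proof}

Let $\G^\circ$ be the minimizing OC-SSG obtained from $\G$ by giving the
branching states to Min, and let $s^\circ$ be its survival function. The next
proposition says that survival has only two sources: a single surviving line of
descent, or a block in which the population grows.

\begin{proposition}\label{prop:char}
In a minimizing BOC-SSG, $s\equiv0$ iff
\begin{enumerate}
\item[(i)] $s^\circ\equiv0$, and
\item[(ii)] for every block $B$ there is $z\ge1$ with $\rho_B(z)\le1$.
\end{enumerate}
In that case $z$ can be chosen in the interval $[1,p_0^{-n}]$.
\end{proposition}

\begin{proof}
\emph{Sufficiency.} Fix the optimal strategy of Min from Lemma~\ref{lem:gfp},
so that different processes evolve independently. An infinite family tree has
an infinite line, and by~\eqref{eq:block} this line eventually stays in one
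block. There are only countably many possible nodes of the tree. So it suffices
to fix a block $B$ and a process with state in $V(B)$, and to show that the
tree $\mathcal T$ of its descendants through transitions of $B$ is almost
surely finite.

Take $z\ge1$ and a positive $x$ with $L_zx\le x$. Give a process $(v,j)$ the
weight $x(v)z^j$, which is at least $\xi=\min_v x(v)>0$. Explore $\mathcal T$
breadth first, one node at a time. The total weight of the waiting nodes is a
nonnegative supermartingale, so it converges almost surely. Exploring a leaf
lowers it by at least $\xi$. Hence $\mathcal T$ has finitely many leaves. The
number of waiting nodes is also bounded, since each weighs at least $\xi$. This
number equals one, plus the number of explored nodes with two children, minus
the number of explored leaves. So $\mathcal T$ has finitely many nodes with two
children.

Thus, up to a null set, an infinite $\mathcal T$ has a node whose descendants
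in $\mathcal T$ form a single infinite line. From any given node, follow the
line of descent that at a branching state takes the first transition that is in
$B$ and keeps the counter positive (or the first transition, if there is no
such one). This line is distributed as a play of $\G^\circ$ under a strategy of
Min, so by~(i) it is almost surely finite. A countable union over the nodes
finishes the argument.

\smallskip
\emph{Necessity.} Let $s\equiv0$. Since $\max(a,b)\le a+b-ab$ on $[0,1]^2$, the
function $s^\circ$ is a subsolution for $\G$. This gives~(i).

For (ii), fix a block $B$, a number $\lambda\in(1,2]$ and an integer $N$. Let
$L$ act on functions on $V(B)\times\{1,\dots,N\}$, with the conventions
$y(u,0)=0$ and $y(u,N+1)=y(u,N)$. This map preserves the property of being
nondecreasing in $j$. So the vector produced by Lemma~\ref{lem:alt} has this
property in either case.

Suppose that the lemma gives $x\ne0$ with $Lx\ge\lambda x$. Extend $x$ by
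$x(v,j)=x(v,N)$ for $j>N$, and by $0$ for $j\le0$ and outside $V(B)$. By
monotonicity, $Lx\ge\lambda x$ holds on $V(B)$ for all $j\ge1$. Let
$\eps=1-1/\lambda$. For $a,b\in[0,\eps]$ we have $a+b-ab\ge(a+b)/\lambda$, and
ignoring the transitions outside $B$ can only decrease $\Phi$. Hence
$\Phi(\eps x)\ge L(\eps x)/\lambda\ge\eps x$ on $V(B)$ for $j\ge1$. So $\eps x$
is a nonzero subsolution, a contradiction.

We therefore have a function $y\ge1$, nondecreasing in $j$, with
\begin{equation}\label{eq:super}
Ly(v,j)\le\lambda\,y(v,j)\qquad\text{for }v\in V(B),\ 1<j<N .
\end{equation}
If $B$ is flat, choose $N$ and $J$ so that all the numbers $J-h(v)$ lie
strictly between $1$ and $N$, and put $x(v)=y(v,J-h(v))$. Every transition of
$B$ has $J-h(v)+w=J-h(u)$, so~\eqref{eq:super} gives $L_1x\le\lambda x$.
Letting $\lambda\downarrow1$, we get $\rho_B(1)\le1$.

Now let $B$ be rising. There is $\ell$ such that any state of $B$ is joined to
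any state of $B$ by a path in $B$ of length at most $\ell$ and effect at least
$1$. By~\eqref{eq:super}, one step along such a path multiplies $y$ by at most
$2/p_0$. With $K=(2/p_0)^\ell$ and monotonicity in $j$, we get
\begin{equation}\label{eq:harnack}
y(u,i)\le K\,y(v,j)\qquad
\text{for }u,v\in V(B),\quad \ell+2\le j\le N-\ell-1,\quad 1\le i\le j+1 .
\end{equation}
Given $m\ge1$, take $N=m+2\ell+4$, $a=\ell+3$ and $b=a+m-1$. Fix $v_0\in V(B)$
and put
\[
x(v)=\Bigl(\prod_{j=a}^{b}y(v,j)\Bigr)^{1/m},\qquad
z=\Bigl(\frac{y(v_0,b)}{y(v_0,a)}\Bigr)^{1/m}.
\]
Monotonicity and~\eqref{eq:harnack} give $1\le z\le K$. Shifting the range of
the product for $u$ by $+1$ multiplies the product by $y(u,b+1)/y(u,a)$.
Shifting it by $-1$ multiplies it by $y(u,a-1)/y(u,b)$. So
by~\eqref{eq:harnack},
\[
\Bigl(\prod_{j=a}^{b}y(u,j+w)\Bigr)^{1/m}\ge K^{-2/m}z^wx(u)
\qquad\text{for }w\in\{-1,0,1\}.
\]
By H\"older's inequality, the geometric mean of sums is at least the sum of the
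geometric means. Taking the geometric mean of~\eqref{eq:super} over
$a\le j\le b$ thus gives $L_zx\le\lambda K^{2/m}x$. Since $K$ does not depend
on $m$ or $\lambda$, the minimum of $\rho_B$ on $[1,K]$ is at most $1$.

Finally, let $L_zx\le x$ with $x$ positive. Multiplying the inequalities
$x(v)\ge p_0z^wx(u)$ around a simple cycle of positive effect gives
$z\le p_0^{-n}$.
\end{proof}

Condition (ii) may hold at a single irrational $z$. It can nevertheless be
tested exactly.

\begin{proposition}\label{prop:Z}
For minimizing BOC-SSGs, the set $Z$ is computable in polynomial time.
\end{proposition}

\begin{proof}
For OC-SSGs, a state is in $Z$ iff it has value $1$ with counter value
$n$ (see~\cite{BBE10}, or Lemma~\ref{lem:small} below, whose proof is
independent of this section). So condition (i) is decided by
Fact~\ref{fact:bbe}(a). The blocks are found by shortest path algorithms. It
remains to decide, for a block $B$, whether
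\[
\rho^*=\min\{\rho_B(z)\mid 1\le z\le p_0^{-n}\}
\]
is at most $1$. We show that $\rho^*$ cannot exceed $1$ by a very small amount,
and then approximate it.

A nonnegative matrix $M$ has spectral radius less than $r$ iff all leading
principal minors of $rI-M$ are positive~\cite[Chapter~6]{BP94}. Let $Q$ be the
product of the denominators of the probabilities. The minors of
$Qz\,(rI-M_\pi(z))$ are integer polynomials in $(z,r)$ of degree at most $2n$,
with coefficients of polynomial bit length. Together with the bounds on $z$,
they define the planar set
\[
\{(z,r)\mid 1\le z\le p_0^{-n},\ \rho_B(z)<r\},
\]
whose projection to the $r$-axis is $(\rho^*,\infty)$. By cylindrical algebraic
decomposition~\cite[Sections~5.1 and~11.1]{BPR06}, the endpoint $\rho^*$ is a
root of a nonzero projection polynomial. Each projection polynomial is a
coefficient or a subresultant coefficient formed from at most two of the
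defining polynomials. Its degree and bit length are therefore polynomial,
although there are exponentially many selections $\pi$. Cauchy's root bound,
applied to $\rho^*-1$, gives a fixed polynomial $q$ such that
\begin{equation}\label{eq:gap}
\rho^*\le1\qquad\text{or}\qquad\rho^*\ge1+2^{-q(\|\G\|)},
\end{equation}
where $\|\G\|$ is the encoding length of $\G$.

Put $g(\theta)=\ln\rho_B(e^\theta)$. This function is $1$-Lipschitz, because
$|w|\le1$. It is convex, by Kingman's theorem~\cite{K61}, or directly by taking
geometric means of the vectors in Lemma~\ref{lem:rho}. For rational $z$ and
$\lambda$, that lemma expresses $\rho_B(z)\le\lambda$ as the feasibility of the
linear system $x\ge\mathbf 1$, $L_zx\le\lambda x$. Also
$p_0/z\le\rho_B(z)\le2z$. So bisection evaluates $g$ within $\delta$ in time
polynomial in $\|\G\|$ and $\log(1/\delta)$.

Now apply ternary search on $[0,n\ln(1/p_0)]$. Evaluate $g$ within $\delta$ at
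the two points that trisect the current interval, and discard the outer third
next to the larger estimate. By convexity, this raises the minimum over the
interval by at most $2\delta$. After $k$ rounds we know $\ln\rho^*$ within
$(2k+1)\delta+(2/3)^kn\ln(1/p_0)$. Polynomial values of $k$ and
$\log(1/\delta)$ separate the two cases of~\eqref{eq:gap}.
\end{proof}

\section{Termination}\label{sec:term}

We return to two-player games and prove Theorem~\ref{thm:main}. The first lemma
holds for arbitrary integer updates.

\begin{lemma}\label{lem:counterless}
Max has a counterless strategy $\sigma$ such that $\G$ and $\G^\sigma$ have the
same thresholds.
\end{lemma}

\begin{proof}
Let $t$ be a Max state with at least two transitions. Split them into two
nonempty sets, and let $\G_1,\G_2$ be the games that keep only one of the sets.
Their survival functions satisfy $s_1,s_2\ge s$. Let $c_i$ be the threshold of
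$t$ in $\G_i$, numbered so that $c_1\ge c_2$. We show that $s$ and $s_1$ have
the same zeros. Repeating this step then proves the lemma.

If $c_1=\infty$, then $s_1$ vanishes at $t$. So it is a subsolution for $\G$,
and $s=s_1$. Otherwise define
\[
f(v,j)=\max_{x+y=j+c_2}\ \max\{\,s_1(v,x)\,s_2(t,y),\ s_1(t,x)\,s_2(v,y)\,\},
\]
where $x,y$ are integers. Only finitely many terms are nonzero. A nonzero term
of the first kind has $x\ge1$ and $y\ge c_2$. A nonzero term of the second kind
has $x\ge c_1\ge c_2$ and $y\ge1$. Hence $f(v,j)=0$ for $j\le0$.

We check that $f(v,j)\le\Phi f(v,j)$ whenever $f(v,j)>0$. Let $v\ne t$, and
suppose that $f(v,j)=\delta s_1(v,x)$ with $\delta=s_2(t,y)$. Every transition
$(v,w,u)$ has $f(u,j+w)\ge\delta s_1(u,x+w)$. So~\eqref{eq:scale} gives
$\Phi f(v,j)\ge\delta s_1(v,x)$. A term of the second kind is treated in the
same way.

Let $v=t$, so that $f(t,j)=s_1(t,x)s_2(t,y)$ for some $x,y$. A transition
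$(t,w,u)$ of $\G_1$ has $s_1(u,x+w)\ge s_1(t,x)$, and hence
\[
f(u,j+w)\ge s_1(u,x+w)\,s_2(t,y)\ge f(t,j).
\]
For a transition of $\G_2$, use the term $s_1(t,x)s_2(u,y+w)$ instead.

So $f$ is a subsolution, and $s(v,j)\ge f(v,j)\ge s_1(v,j)\,s_2(t,c_2)$. The
last factor is positive.
\end{proof}

\begin{lemma}\label{lem:small}
Every finite threshold is at most $n$.
\end{lemma}

\begin{proof}
Suppose that $n<c(v_0)<\infty$. Then some $g\in\{1,\dots,n\}$ is not the
threshold of any state. Put $H=\{v\mid c(v)>g\}$ and
$\delta=\min_{u\in\Pos}s(u,c(u))>0$. Define
\[
f(v,j)=\begin{cases}
\max\{s(v,j),\ \delta s(v,j+1)\} & v\in H,\\
s(v,j) & v\notin H.
\end{cases}
\]
Clearly $\Phi f\ge\Phi s=s$. Let $v\in H$ and $s(v,j+1)>0$, so that
$j\ge g\ge1$. Every transition $(v,w,u)$ satisfies
$f(u,j+w)\ge\delta s(u,j+1+w)$. For $u\in H$ this holds by definition. For
$u\notin H$ it holds because $c(u)\le g-1\le j+w$, so that
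$f(u,j+w)\ge\delta$. By~\eqref{eq:scale}, $\Phi f(v,j)\ge\delta s(v,j+1)$.
Thus $f$ is a subsolution, and $s(v_0,c(v_0)-1)>0$. This is a contradiction.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}, upper bounds.}
Let $\G$ be minimizing, and let $(v,j)$ be the initial configuration. Compute
$Z$ by Proposition~\ref{prop:Z}. If $j\ge n$, then by Lemma~\ref{lem:small} the
value is $1$ iff $v\in Z$.

For $j<n$, build a minimizing game $\G'$ with states $(u,i)$, where $u\in V$
and $0\le i\le n$. For $0<i<n$, the state $(u,i)$ is of the same kind as $u$.
Each transition $(u,w,u')$ gives it a transition to $(u',i+w)$ with update $0$
and the same probability. Every remaining state has a single loop. The loop has
update $0$ at $(u,n)$ for $u\in\Pos$, and update $-1$ otherwise.

Let $s'$ be the survival function of $\G'$, and let
$\delta=\min_{u\in\Pos}s(u,n)$, or $\delta=1$ if $\Pos=\emptyset$. By
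Lemma~\ref{lem:small}, $\delta>0$. For all $k\ge1$,
\[
\delta\,s'((u,i),k)\ \le\ s(u,i)\ \le\ s'((u,i),k).
\]
The right inequality holds because $((u,i),k)\mapsto s(u,i)$, extended by $0$
for $k\le0$, is a subsolution for $\G'$. The left one is clear for
$i\in\{0,n\}$. For the other levels, fix $k$ and replace $s(u,i)$ by
$\max\{s(u,i),\delta s'((u,i),k)\}$ for $0<i<n$. By~\eqref{eq:scale}, the
result is a subsolution for $\G$, so it equals $s$. Hence $(v,j)$ has value $1$
iff the state $(v,j)$ belongs to the set $Z$ of $\G'$. This is decided by
Proposition~\ref{prop:Z}.

For a two-player game, guess a counterless strategy $\sigma$ of Max and run
this algorithm on $\G^\sigma$. Value $1$ in $\G^\sigma$ implies value $1$ in
$\G$, and the converse holds for the strategy of Lemma~\ref{lem:counterless}.
This proves membership in $\NP$ and the claim about strategies.\qed

\medskip
For the lower bound we go through a problem about functions of one real
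variable $t$. A \emph{circuit} is a sequence of gates. An \emph{input gate}
computes $t^2+bt+a$, with rational $a,b$. Any other gate computes the minimum,
or a rational convex combination, of \emph{terms} $f+\kappa$, where $f$ is an
earlier gate and $\kappa$ is a rational constant. The last gate is the
\emph{output}.

\begin{lemma}\label{lem:circuit}
Given a graph with edge set $E\ne\emptyset$ and an integer $k\ge1$, one can
construct in polynomial time a circuit with output $F$ as follows. If the graph
has a cut with at least $k$ edges, then $F(t)\le0$ for some $t\in[-1,1]$.
Otherwise $F(t)>0$ for all real $t$.
\end{lemma}

\begin{proof}
Let the vertices be $0,\dots,N-1$. Let $r$ be the least integer with
$2^{1-r}|E|\le1/2$, and let $m=Nr$. Define functions of $t$ by
\[
x_0=t,\qquad x_{i+1}=1-2|x_i|,\qquad
A_i^\pm=4^{-i}(x_i\pm1)^2,\qquad S_i=4^{-i}x_i^2 .
\]
Direct calculation gives, for all real $t$ and all $\beta\in[-1,1]$,
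\begin{align}
A_{i+1}^+&=\min\{A_i^+,A_i^-\},\qquad A_{i+1}^-=S_i,\label{eq:c1}\\
S_i+2\beta4^{-i}x_i&=\tfrac{1+\beta}2A_i^++\tfrac{1-\beta}2A_i^--4^{-i},
\label{eq:c2}\\
S_{i+1}&=\tfrac12A_{i+1}^++\tfrac12S_i-4^{-i-1}.\label{eq:c3}
\end{align}
The functions $A_0^\pm$ are input gates. So~\eqref{eq:c1}, and~\eqref{eq:c2}
with $\beta=0$, provide gates for all $A_i^\pm$ and $S_i$ with $i\le m$.
By~\eqref{eq:c3}, a gate for $S_l+\gamma x_i$ yields a gate for
$S_{l+1}+(\gamma/2)x_i$. Start from~\eqref{eq:c2} with $\beta=\pm2^{i-m-1}$ and
apply this step $m-i$ times. We obtain gates for
\[
R_i^\pm=4^{-m}(x_m^2\pm x_i).
\]
For each edge $\{a,b\}$, take the minimum of $\frac12(R_{ar}^++R_{br}^-)$ and
$\frac12(R_{ar}^-+R_{br}^+)$. Averaging over the edges and adding a constant
gives a gate $F$ with
\[
4^mF(t)=x_m^2+\frac{k-\frac12-\mathit{cut}(t)}{|E|},\qquad
\mathit{cut}(t)=\sum_{\{a,b\}\in E}\frac{|x_{ar}-x_{br}|}2 .
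\]

Suppose that signs $\xi_a\in\{-1,1\}$ define a cut with at least $k$ edges. The
$r$-th iterate of $x\mapsto1-2|x|$ maps each of the intervals
$[-1,-1+2^{1-r}]$ and $[1-2^{1-r},1]$ onto $[-1,1]$. Working backwards from
$x_m=0$, we find $t\in[-1,1]$ with $x_m=0$ and $|x_{ar}-\xi_a|\le2^{1-r}$ for
all $a$. Then $\mathit{cut}(t)\ge k-\frac12$, and $F(t)\le0$.

Suppose instead that every cut has at most $k-1$ edges. If $|t|\le1$, then all
$x_i$ lie in $[-1,1]$. A convex function on a cube attains its maximum at a
vertex, so $\mathit{cut}(t)\le k-1$ and $F(t)>0$. If $|t|>1$, then
$1<|x_0|<\dots<|x_m|$. So $\mathit{cut}(t)/|E|\le|x_m|<x_m^2$, and again
$F(t)>0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}, lower bound.}
We reduce from the $\NP$-complete maximum cut problem~\cite{GJS76}. Take the
circuit of Lemma~\ref{lem:circuit}, with gates $f_1,\dots,f_d=F$. First we make
all the constants $\kappa$ positive. Choose $\Gamma$ larger than every
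$|\kappa|$, and let gate $i$ compute $f_i-(d-i)\Gamma$ instead. This changes
the coefficients $a$ of the input gates, adds a positive multiple of $\Gamma$
to each $\kappa$, and leaves the output unchanged.

Choose an integer $z_0\ge2$ that exceeds $|a|+|b|$ for every input gate. Then
the numbers $2z_0-b$ and $z_0^2-bz_0+a$ are positive. Choose an integer $D>1$
larger than all these numbers and all the $\kappa$. With $t=z-z_0$, an input
gate satisfies
\begin{equation}\label{eq:input}
1+\frac{t^2+bt+a}{Dz}
=\frac1D\,z+\Bigl(1-\frac{2z_0-b}D\Bigr)+\frac{z_0^2-bz_0+a}D\,z^{-1},
\end{equation}
and the three coefficients on the right lie in $(0,1)$.

The game has a root $o$, a state $\stopst$ with a single loop of update $-1$,
and a state for each gate. A \emph{$(p,w)$-coin} is a random state that moves
to $o$ with probability $p$ and update $w$, and otherwise moves to $\stopst$.
All other updates are $0$.
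\begin{itemize}
\item The root has one transition, to the state of the output gate.
\item The state of an input gate splits, through two branching states, into
three coins: a $(p,w)$-coin for each monomial $pz^w$ in~\eqref{eq:input}.
\item A term $f+\kappa$ is a branching state. Its successors are the state of
$f$ and a $(\kappa/D,-1)$-coin.
\item A minimum gate is a Max state, and a convex combination is a random
state. Their successors are their terms.
\end{itemize}
This is a maximizing game of polynomial size.

Fix a counterless strategy $\sigma$, and consider the part of $\G^\sigma$
reachable from $o$. Apart from the loop at $\stopst$, every cycle passes
through $o$ and through a coin. So condition (i) of
Proposition~\ref{prop:char} holds. Every gate leads to an input gate, so the
states other than $\stopst$ carry a single rising block $B$. There is no other
block.

For $z\ge1$, put $x_\sigma(o)=1$, and define $x_\sigma$ at the other states of
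$B$ by the acyclic equations $x_\sigma(v)=L_zx_\sigma(v)$. This vector is
positive. By induction it is dominated by every positive $x$ with $L_zx\le x$
and $x(o)=1$. So by Lemma~\ref{lem:rho}, $\rho_B(z)\le1$ iff $x_\sigma$ is at
most $1$ at the output gate.

For fixed $z$, this entry is minimized over $\sigma$ by choosing a smallest
term at every minimum gate. By~\eqref{eq:input} and induction over the gates,
the minimum is
\[
1+\frac{F(z-z_0)}{Dz}.
\]
Lemma~\ref{lem:counterless} and Proposition~\ref{prop:char} now show that
$o\in Z$ iff $F(z-z_0)\le0$ for some $z\ge1$. Since $z_0\ge2$, this holds iff
the graph has a cut with at least $k$ edges. By Lemma~\ref{lem:small}, $o\in Z$
iff the configuration $(o,n)$ has value $1$.\qed

\section{Games without branching}\label{sec:plain}

In this section we prove Theorem~\ref{thm:plain}. Let $\G$ be an OC-SSG whose
updates are integers of absolute value at most $W$, where $W\ge1$. We first
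compute $\Pos$, and then the finite thresholds.

Let $Q$ be the product of the denominators of the probabilities, and put
\[
H=n!\,Q^nW,\qquad \eps=1/(5H^2).
\]
Both numbers have polynomial bit length. Define a finite game $\G_\eps$ as
follows. For each random state $v$, add a Max state $\hat v$ with copies of the
transitions of $v$. Multiply the probabilities at $v$ by $1-\eps$, and add a
transition from $v$ to $\hat v$ with probability $\eps$ and update $0$. Let
$\mu(v)$ be the mean payoff value of $\G_\eps$, where the rewards are the
updates and \emph{Min} wants them to be large.

\begin{lemma}\label{lem:tremble}
If $v\in Z$, then $\mu(v)<0$. If $\Pos\ne\emptyset$, then $\mu(v)\ge0$ for some
$v\in V$.
\end{lemma}

\begin{proof}
Fix counterless strategies for both players in $\G$, and consider a bottom
strongly connected component (BSCC) of the resulting Markov chain. Let $a$ be
its mean payoff. There is a function $h$ on its states such that the
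\emph{increments} $\Delta(v,w,u)=w+h(u)-h(v)$ have expectation $a$ at every
state. Once $h$ is set to $0$ at one state, these equations determine $a$ and
$h$. Multiplying them by $Q$ and applying Cramer's rule gives $|h|\le H$, and
$a\ge1/H$ if $a>0$. In particular $|\Delta|\le3H$.

Call the BSCC \emph{safe} if $a>0$ or if all its increments are $0$. In a safe
BSCC, $\CN$ has probability $0$. In an unsafe one it has probability $1$. For
$a<0$ this is the ergodic theorem. For $a=0$, the sums of increments form a
martingale with bounded steps that almost surely does not converge, so its
lower limit is $-\infty$.

In $\G_\eps$ we count a passage from $v$ through $\hat v$ as one step. This
does not affect the sign of the mean payoff of a BSCC. Let $\sigma^*$ and
$\pi^*$ be the strategies of Fact~\ref{fact:bbe}(b).

Let $v\in Z$, and let $\pi$ be an optimal pure memoryless strategy of Min in
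$\G_\eps$. In $\G$, all BSCCs reachable from $v$ under $(\sigma^*,\pi)$ are
unsafe. Extend $\sigma^*$ to $\G_\eps$ as follows. At $\hat u$, with $u$ in one
of these BSCCs, take a transition of least increment. At any other $\hat u$,
randomize according to $\Prob$. The reachable BSCCs then keep the same original
states. In each of them the expected increment is at most $a\le0$ at every
state, and it is negative at some state. Indeed, if $a=0$, then some random
state has a nonzero increment and hence a negative one. So every reachable BSCC
has negative mean payoff, and $\mu(v)<0$.

Now let $\Pos\ne\emptyset$, and let $\sigma$ be an optimal pure memoryless
strategy of Max in $\G_\eps$. By Fact~\ref{fact:bbe}(b), the strategy $\pi^*$
and the restriction of $\sigma$ to $\G$ induce a safe BSCC in $\G$. Together
with the states $\hat u$ attached to it, this is a BSCC of $\G_\eps$ under
$(\sigma,\pi^*)$. If all its increments are $0$, its mean payoff is still $0$.
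Otherwise the expected increment at every state is at least
$(1-\eps)/H-3H\eps>0$. As $\sigma$ is optimal, $\mu\ge0$ on this BSCC.
\end{proof}

Given $\Pos$, define a non-stochastic energy game $\mathcal E$. Start from the
states in $\Pos$ and the transitions between them.
\begin{itemize}
\item A transition with update $w$ from a Max or Min state gets weight $nw$.
\item A random state $v$ is given to Min. Its transitions are \emph{marked},
and a transition with update $w$ gets weight $nw-1$.
\item If all transitions of a random state $v$ in $\G$ lead to $\Pos$, then Min
may also move, with weight $0$, to a new Max state $\hat v$. This state has
unmarked copies of the transitions of $v$, with weights $nw$.
\end{itemize}
Let $\mathit{en}(v)$ be the least positive initial energy with which Min can
keep the energy positive forever from $v$.

\begin{lemma}\label{lem:energy}
For every $v\in\Pos$ we have $c(v)=\lceil\mathit{en}(v)/n\rceil$.
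\end{lemma}

\begin{proof}
For $v\in\Pos$, put $p(v)=s(v,c(v))>0$, and let $r(v)$ be the number of states
$u\in\Pos$ with $p(u)>p(v)$. Put $b(v)=n(c(v)-1)+1+r(v)$, so that
$1\le b(v)\le nc(v)$.

Call a transition $(v,w,u)$ \emph{good} if $s(u,c(v)+w)\ge p(v)$, and
\emph{strictly good} if this inequality is strict. A good transition has
$u\in\Pos$ and $c(v)+w\ge c(u)$. If $c(v)+w>c(u)$, then
$b(v)+nw-1\ge nc(u)\ge b(u)$. If $c(v)+w=c(u)$, then
$b(v)+nw-b(u)=r(v)-r(u)$. This difference is nonnegative, and it is positive
for a strictly good transition. Hence $b(v)+nw\ge b(u)$ for good transitions,
and $b(v)+nw-1\ge b(u)$ for strictly good ones.

Since $s=\Phi s$, all transitions of a Max state are good, and a Min state has
a good transition. A random state either has a strictly good transition, which
Min takes in $\mathcal E$, or has only good transitions, in which case she
moves to $\hat v$. In this way she keeps the energy at least $b(u)$ at each
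state $u\in\Pos$. Thus $\mathit{en}(v)\le nc(v)$.

Conversely, suppose that Min wins $\mathcal E$ from $v$ with energy $nj$. She
follows her winning strategy in $\G$ from $(v,j)$. When the strategy moves to
$\hat u$, she treats the random outcome as a move of Max. When it prescribes a
marked transition, the random outcome agrees with probability at least $p_0$.
As long as all outcomes have agreed, the state is in $\Pos$ and
\[
n\cdot(\text{counter})-(\text{number of marked transitions taken})
=\text{energy}\ge1 .
\]
So the counter is positive. Let $C=\max_{u\in\Pos}c(u)$. After $nC$ marked
transitions the counter exceeds $C$, and Min switches to an optimal strategy.
With probability at least $p_0^{nC}$ no disagreement occurs before the switch,
whether or not the switch ever happens. Hence
$s(v,j)\ge p_0^{nC}\min_up(u)>0$, and $c(v)\le j$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:plain}.}
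We maintain a set $X\subseteq\Pos$, initially empty, that is closed under two
rules. A Max state belongs to $X$ if all its transitions lead to $X$. Any other
state belongs to $X$ if one of its transitions does. The set $\Pos$ is itself
closed under these rules.

Deleting $X$ leaves an OC-SSG in which only Max has lost transitions. This game
has the same set $Z$ as $\G$. Indeed, restricting Max cannot enlarge $Z$, and
the strategy of Lemma~\ref{lem:counterless} never leaves $Z$, so it is still
available there.

Apply Lemma~\ref{lem:tremble} to this game. If $\mu<0$ at all its original
states, or if no state is left, then $X=\Pos$. Otherwise the original states
with $\mu\ge0$ belong to $\Pos$. Add them to $X$, close $X$ under the rules,
and repeat. This computes $\Pos$ by solving at most $n$ mean payoff games of
polynomial size.

The finite thresholds are then obtained from Lemma~\ref{lem:energy}, by binary
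search with Fact~\ref{fact:energy}. The counter values with termination value
$1$ at a state $v$ are exactly those below $c(v)$. By Fact~\ref{fact:mp}(b),
the whole procedure is a polynomial-time Turing reduction to Condon's problem.
By Fact~\ref{fact:mp}(c), it can be run in polynomial time.\qed

\begin{thebibliography}{99}\small

\bibitem{AM09} D.~Andersson and P.~B. Miltersen.
The complexity of solving stochastic games on graphs. In \emph{ISAAC}, 2009.

\bibitem{ACIT26} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen and P.~Totzke.
Approximating the values of concurrent stochastic games in polynomial time.
arXiv:2612.28612, 2026.

\bibitem{BBDGS18} C.~Baier, N.~Bertrand, C.~Dubslaff, D.~Gburek and O.~Sankur.
Stochastic shortest paths and weight-bounded properties in Markov decision
processes. In \emph{LICS}, 2018.

\bibitem{BPR06} S.~Basu, R.~Pollack and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

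\bibitem{BP94} A.~Berman and R.~J. Plemmons.
\emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{BLSW91} J.~D. Biggins, B.~D. Lubachevsky, A.~Shwartz and A.~Weiss.
A branching random walk with a barrier. \emph{Ann. Appl. Probab.} 1, 1991.

\bibitem{BFLMS08} P.~Bouyer, U.~Fahrenberg, K.~G. Larsen, N.~Markey and J.~Srba.
Infinite runs in weighted timed automata with energy constraints.
In \emph{FORMATS}, 2008.

\bibitem{BBE10} T.~Br\'azdil, V.~Bro\v{z}ek and K.~Etessami.
One-counter stochastic games. In \emph{FSTTCS}, 2010. arXiv:1009.5636.

\bibitem{BBEK13} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami and A.~Ku\v{c}era.
Approximating the termination value of one-counter MDPs and stochastic games.
\emph{Inf. Comput.} 222, 2013.

\bibitem{BBEKW10} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Etessami, A.~Ku\v{c}era and
D.~Wojtczak. One-counter Markov decision processes. In \emph{SODA}, 2010.

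\bibitem{CD12} K.~Chatterjee and L.~Doyen.
Energy parity games. \emph{Theor. Comput. Sci.} 458, 2012.

\bibitem{CJH03} K.~Chatterjee, M.~Jurdzi\'nski and T.~A. Henzinger.
Simple stochastic parity games. In \emph{CSL}, 2003.

\bibitem{CRR14} K.~Chatterjee, M.~Randour and J.-F. Raskin.
Strategy synthesis for multi-dimensional quantitative objectives.
\emph{Acta Inform.} 51, 2014.

\bibitem{C92} A.~Condon.
The complexity of stochastic games. \emph{Inf. Comput.} 96, 1992.

\bibitem{EY15} K.~Etessami and M.~Yannakakis.
Recursive Markov decision processes and recursive stochastic games.
\emph{J. ACM} 62, 2015.

\bibitem{GM06} N.~Gantert and S.~M\"uller.
The critical branching Markov chain is transient.
\emph{Markov Process. Related Fields} 12, 2006.

\bibitem{GJS76} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer.
Some simplified NP-complete graph problems. \emph{Theor. Comput. Sci.} 1, 1976.

\bibitem{GZ05} H.~Gimbert and W.~Zielonka.
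Games where you can play optimally without any memory. In \emph{CONCUR}, 2005.

\bibitem{K61} J.~F.~C. Kingman.
A convexity property of positive matrices. \emph{Quart. J. Math.} 12, 1961.

\bibitem{LL69} T.~M. Liggett and S.~A. Lippman.
Stochastic games with perfect information and time average payoff.
\emph{SIAM Review} 11, 1969.

\bibitem{MSTW21} R.~Mayr, S.~Schewe, P.~Totzke and D.~Wojtczak.
Simple stochastic games with almost-sure energy-parity objectives are in NP and
coNP. In \emph{FoSSaCS}, 2021.

\bibitem{PV91} P.~M. Pardalos and S.~A. Vavasis.
Quadratic programming with one negative eigenvalue is NP-hard.
\emph{J. Global Optim.} 1, 1991.

\bibitem{Y17} D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks} 94, 2017.

\end{thebibliography}
\end{document}
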